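# When distributional robustness improves sample average approximation

Claude

*Autonomous unpublished manuscript*

We study when a small amount of distributional robustness lowers the expected out-of-sample cost of sample average approximation (SAA) for a quadratic stochastic program. Anderson and Philpott reduced this question to the sign of an expectation, which they determined in one-dimensional cases. We show that in every dimension $n\ge2$, and for every sample size $N\ge 2$, a robustification that reweights the sample has a single threshold on each ray. It helps when the true solution lies before the threshold and hurts beyond it, and we characterize when the threshold is infinite. In particular, phi-divergence improves SAA for every centrally symmetric distribution, in contrast with the one-dimensional case. For CVaR we prove, in all dimensions, a precise form of their suggestion that the normal distribution separates success from failure. Finally, we prove that every rule that reweights the sample, however it is tuned from the data, either coincides with SAA or is worse than SAA for some distribution arbitrarily close to a normal one.

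*Key words:* sample average approximation, distributional robustness, phi-divergence, CVaR, admissibility

## 1. Introduction

The stochastic programs studied here have the form

$$\text{SP:}\quad \min_{x\in\mathbb R^n}\ \mathbb E_{\mathbb P}[c(x,\xi)],\qquad c(x,\xi)=\tfrac12x^\top Hx+v(\xi)^\top x,$$

with $H$ deterministic and positive definite. The distribution $\mathbb P$ is seen only through an independent sample $S=(\xi_1,\dots,\xi_N)$. Sample average approximation replaces $\mathbb P$ by the empirical distribution $\mathbb P_0$ and gives a solution $x_0$. Its robust counterpart

$$\text{DRO:}\quad \min_{x\in\mathbb R^n}\ \sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[c(x,\xi)]$$

uses a set $\mathcal P_\delta\ni\mathbb P_0$ of size $\delta$ and gives a solution $x_\delta$. We ask when $x_\delta$ has the lower true cost on average.

Much of what is known concerns large samples. Gotoh et al. (2021a) expand the out-of-sample performance of phi-divergence models. Gotoh et al. (2021b) deduce that either a pessimistic or an optimistic model beats SAA, provided a certain population quantity is nonzero. Its sign decides which model to use, and they experiment with estimating the best parameter by the bootstrap. Lam (2021) and Lam and Wang (2026) show that, without side information, such modifications cannot reduce the leading term of the excess cost. Their results leave room for gains of higher order.

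The work closest to ours is Anderson and Philpott (2022), who fix $N$ and let $\delta\downarrow0$. For total variation, smooth phi-divergence, CVaR and Wasserstein sets they write the marginal value of robustification as an expectation over samples. They then determine its sign in one-dimensional problems with positive prices. There, symmetric noise gives phi-divergence a marginal value of zero and makes total variation strictly harmful. On the evidence of three examples they suggest that CVaR fails when tails are heavier than normal. They also raise the possibility of estimating the marginal value from data.

Our contributions, all for fixed $N$, are the following.

1. We give one formula for the marginal value of all these robustifications and show that it decreases as the true solution moves outward along a ray. For reweightings with $n\ge2$ this gives a threshold, and a necessary and sufficient condition for improvement on the whole ray (Proposition 1).
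2. For $n\ge2$, total variation and smooth phi-divergence improve SAA for every centrally symmetric distribution. For other distributions we identify where the optimistic model should be used instead (Proposition 2).
3. We prove the suggested role of the normal distribution for CVaR, for elliptical distributions in every dimension, when the tail probability $\alpha$ is below $\frac12$. For $\alpha>\frac12$ the conclusion is reversed (Proposition 3).
4. No data-driven reweighting other than SAA itself is at least as good as SAA throughout a neighbourhood of the normal distributions, however small (Proposition 4). This is an exact statement, so it also covers gains of higher order.

Section 2 fixes notation and states the threshold result. Sections 3 and 4 apply it to phi-divergence and CVaR, Section 5 treats data-driven rules, and Section 6 concludes. The proofs are in two appendices.

## 2. Improving SAA

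Replace $x$ by $H^{1/2}x$ and put $Y=-H^{-1/2}v(\xi)$. The cost becomes $\frac12|x|^2-Y^\top x$, where $|\cdot|$ is the Euclidean norm. Write $Y=\mu+Z$ with $\mathbb EZ=0$. The solution of SP is $\mu$, and $x_0=\bar Y=\mu+\bar Z$, where bars denote sample means. We vary $\mu$ by adding a constant vector to $v$, which changes neither $Z$ nor $\mathcal P_\delta$.

**ASSUMPTION 1.** *$N\ge2$, and $Z$ has a density and a finite covariance matrix $\Sigma$.*

The next definition is due to Anderson and Philpott (2022), apart from the word "harms".

**Definition.** The *value of the robust solution* is the expected true cost of $x_0$ minus that of $x_\delta$, namely

$$\mathrm{VRS}(\delta)=\mathbb E\big[\bar Z^\top(x_0-x_\delta)-\tfrac12|x_0-x_\delta|^2\big].\tag{1}$$

Its *marginal value* is $\mathrm{MVRS}=\lim_{\delta\downarrow0}\mathrm{VRS}(\delta)/\delta$. The robustification *incrementally improves* SAA if $\mathrm{VRS}(\delta)>0$ for all small $\delta>0$. It *incrementally harms* SAA if $\mathrm{VRS}(\delta)<0$ for all small $\delta>0$.

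The objective of DRO is $\frac12|x|^2-\bar Y^\top x+h_\delta(x)$, where

$$h_\delta(x)=\sup_{\mathbb Q\in\mathcal P_\delta}(\bar Z-\mathbb E_{\mathbb Q}Z)^\top x .$$

This function is nonnegative, convex and positively homogeneous, and it does not depend on $\mu$.

**Definition.** A robustification is *regular* if there are $\delta_0>0$ and a square-integrable $\Lambda=\Lambda(S)$ such that, almost surely, $h_\delta(x)\le\delta\Lambda|x|$ for all $x$ and all $\delta\le\delta_0$, and

$$R(x)=\lim_{\delta\downarrow0}h_\delta(x)/\delta$$

exists for all $x$.

The function $R$ is the worst-case sensitivity of Gotoh et al. (2020). Wasserstein balls of order one are regular when $v$ is Lipschitz on the permitted support. Indeed, $h_\delta(x)$ is then concave in $\delta$, and $\Lambda$ can be taken constant.

**Definition.** A robustification is a *reweighting* if $\mathcal P_\delta$ consists of the distributions on the sample points whose weights lie in a fixed, closed, permutation-invariant set $Q_\delta$. We also require that $(Q_\delta-\frac1N\mathbf 1)/\delta$ converge in Hausdorff distance to a compact convex set $W\ne\{0\}$.

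A reweighting is regular, with $\Lambda$ a multiple of $\sum_i|Z_i|$ and

$$R(x)=D(-Z_1^\top x,\dots,-Z_N^\top x),\qquad D(z)=\max_{w\in W}w^\top z.\tag{2}$$

Let $R'(x;z)$ be the one-sided derivative of $R$ at $x$ in direction $z$. For $\mu\in\mathbb R^n$ and a unit vector $u$, put

$$m(\mu)=\mathbb E\,R'(\mu+\bar Z;\bar Z),\qquad \kappa(u)=\mathbb E\,R'(u;\bar Z).$$

**PROPOSITION 1.** *Let $u$ be a unit vector.*

*(a) For a regular robustification, $\mathrm{MVRS}=m(\mu)$ for almost every $\mu$. The function $r\mapsto m(ru)$ is nonincreasing on $[0,\infty)$ and tends to $\kappa(u)$.*

*(b) For a reweighting, $\mathrm{MVRS}=m(\mu)$ for every $\mu$. Moreover $m$ is continuous and $m(0)>0$.*

*(c) For a reweighting with $n\ge2$, the function $r\mapsto m(ru)$ is strictly decreasing. Hence there is $r^*(u)\in(0,\infty]$ such that, at $\mu=ru$, the reweighting incrementally improves SAA if $r<r^*(u)$ and incrementally harms it if $r>r^*(u)$. Furthermore,*

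$$r^*(u)=\infty\iff\kappa(u)\ge0 .$$

Thus MVRS is the sum of $\kappa(u)$, which reflects the shape of the noise, and a nonnegative term that comes from the convexity of $R$. When $n=1$ and prices are positive, $R$ is linear on the relevant half-line and the second term vanishes. The univariate formulas of Anderson and Philpott for this case are therefore formulas for $\kappa$.

**Example 1 (normal distribution):** Let $Z\sim N(0,I)$ and take any reweighting. By (2), $R$ depends only on the residuals $Z_i-\bar Z$, which are independent of $\bar Z$. Also $\mathbb ER(x)=d|x|$ for a constant $d>0$. So $m(\mu)=d\,\mathbb E[\bar Z^\top\bar Y/|\bar Y|]$, and integration by parts gives

$$m(\mu)=\frac{d(n-1)}{N}\,\mathbb E\frac1{|\bar Y|}\quad(n\ge2),\qquad m(\mu)=d\sqrt{\frac{2}{\pi N}}\,e^{-N\mu^2/2}\quad(n=1).$$

The benefit is exponentially small in one dimension, but decays only like $1/|\mu|$ in higher dimensions. □

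We can often compute $\kappa$ from a single coordinate. Let $X$ have mean zero, finite variance, and a density $f$ that is positive on an interval and zero outside it. Its *Stein kernel* (Stein 1986) is

$$\tau(x)=\frac1{f(x)}\int_x^\infty tf(t)\,dt .$$

By Fubini's theorem,

$$\mathbb E[Xh(X)]=\mathbb E[\tau(X)h'(X)]\quad\text{for Lipschitz }h.\tag{3}$$

Whenever $\tau$ appears, we assume that $f$ has this form. We call $Z$ *elliptical* if $Z=AU$, where $A$ is invertible and $U$ is spherically symmetric with identity covariance. For $n=1$ this just means that $Z$ is symmetric.

**LEMMA 1.** *Consider a reweighting. In each case let $X_1,\dots,X_N$ be independent copies of $X$.*

*(a) If $Z=AU$ is elliptical and $X$ is the first coordinate of $U$, then for every $u$,*

$$\kappa(u)=-\frac{\operatorname{tr}\Sigma}{N}\,\mathbb E\sum_iw_i\tau(X_i),\qquad w=\nabla D(-X_1,\dots,-X_N).$$

*(b) If the first coordinate $X$ of $Z$ is independent of the others, then*

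$$\kappa(\pm e_1)=-\frac1N\,\mathbb E\sum_iw_i\tau(X_i),\qquad w=\nabla D(\mp X_1,\dots,\mp X_N).$$

## 3. Phi divergence

Total variation uses the constraint $\sum_i|q_i-\frac1N|\le\delta$. It is a reweighting with

$$W=\Big\{w:\sum_iw_i=0,\ \sum_i|w_i|\le1\Big\}.$$

A smooth phi-divergence uses $\frac1N\sum_i\phi(Nq_i)\le\delta^2$. We need only that $\phi$ is closed and convex, with $\phi(1+t)=\frac12\beta t^2+o(t^2)$ for some $\beta>0$. Analyticity is not required. For small $\delta$ the constraint forces every $Nq_i$ close to 1. Bounding $\phi$ there above and below by quadratics shows that this is a reweighting with

$$W=\Big\{w:\sum_iw_i=0,\ |w|^2\le \frac{2}{N\beta}\Big\}.$$

In both cases $W=-W$, which is all that the next result uses. The *optimistic counterpart* of DRO replaces the supremum by an infimum, with any measurable choice of minimizer.

**PROPOSITION 2.** *Let $n\ge2$, and use total variation or a smooth phi-divergence.*

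*(a) There is incremental improvement for every $\mu$ if and only if $\kappa\equiv0$. This holds whenever $Z$ and $-Z$ have the same distribution.*

*(b) For any distribution of $Z$ and any $u$, at least one of $r^*(u)$ and $r^*(-u)$ is infinite.*

*(c) At $\mu=ru$, the optimistic counterpart incrementally improves SAA if $r>r^*(u)$ and incrementally harms it if $r<r^*(u)$.*

By part (a), the failure under symmetry in Proposition 2 of Anderson and Philpott (2022) occurs only in dimension one. Part (c) is a finite-sample counterpart, for these problems and constraint sets, of the alternative found by Gotoh et al. (2021b). It holds for every $N\ge2$ and leaves at most one exceptional point on each ray.

**Example 2 (a skewed coordinate):** Suppose the first coordinate of $Z$ is independent of the others and has a strictly increasing Stein kernel. A centred gamma variable is an example, since its kernel is affine with positive slope.

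For any reweighting, $\nabla D(z)$ is nonzero, sums to zero and is ordered like $z$ (see Appendix 1). Lemma 1(b) and inequality (5) below give $\kappa(e_1)>0>\kappa(-e_1)$. So every reweighting helps along the whole ray through $e_1$, and hurts far enough out along the opposite ray. □

## 4. CVaR based robustness

For $\alpha\in(0,1)$, consider the criterion $(1-\delta)\mathbb E_{\mathbb P_0}+\delta\,\mathrm{CVaR}_{1-\alpha}$. It is a reweighting with

$$W=\Big\{p-\tfrac1N\mathbf 1:\ \sum_ip_i=1,\ 0\le p_i\le\tfrac1{\alpha N}\Big\}.$$

A standard normal variable has $\tau\equiv1$, which suggests how to compare tails with those of the normal distribution.

**Definition.** A symmetric $X$ has *heavy tails* if $\tau$ is nonconstant and nondecreasing in $|x|$. It has *light tails* if $\tau$ is nonconstant and nonincreasing in $|x|$.

This covers the classical kurtosis comparison of van Zwet (1964), as well as the uniform and normal-mixture examples of Anderson and Philpott.

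**LEMMA 2.** *Let $G$ be standard normal, and let $X$ have finite variance.*

*(a) Suppose $X=T(G)$, where $T$ is odd, nonlinear and continuously differentiable with $T'>0$. Then $X$ has heavy tails if $T$ is convex on $[0,\infty)$, and light tails if $T$ is concave there.*

*(b) If $X=\sqrt V\,G$, with $V>0$ nonconstant and independent of $G$, then $X$ has heavy tails.*

**PROPOSITION 3.** *Let $n\ge1$ and $N\ge3$. Let $Z=AU$ be elliptical, and let $X$ be the first coordinate of $U$. With CVaR robustification, $\kappa$ does not depend on $u$ and has the following sign.*

| | $\alpha<\frac12$ | $\alpha=\frac12$ | $\alpha>\frac12$ |
|---|:-:|:-:|:-:|
| $X$ has light tails | $+$ | $0$ | $-$ |
| $X$ is normal | $0$ | $0$ | $0$ |
| $X$ has heavy tails | $-$ | $0$ | $+$ |

*If the sign is $+$, or if it is $0$ and $n\ge2$, there is incremental improvement for every $\mu$. If the sign is $-$, there is incremental improvement for small $|\mu|$ and incremental harm for all large $|\mu|$.*

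In the usual range $\alpha<\frac12$, the normal distribution is therefore the dividing case. By Proposition 3 and Example 1, it lies on the favourable side in every dimension.

## 5. Data-driven robustification

The threshold $r^*(u)$ depends on the unknown distribution. One might try to overcome this by cross-validating the radius, by switching between pessimism and optimism, or by robustifying only when an estimate of MVRS is positive. We treat all such proposals together, taking $\xi=Y$.

**Definition.** A *weighting rule* is a measurable function $\hat x$ of the sample, and possibly of independent auxiliary randomness, with $\hat x\in\operatorname{conv}\{Y_1,\dots,Y_N\}$.

If $x$ lies outside this convex hull, projecting it onto the hull strictly lowers every $c(x,Y_i)$. So every pessimistic or optimistic model supported on the sample points gives a weighting rule. This remains true if its radius, shape or penalty is chosen from the data, or if a term not involving $x$ is added to the cost.

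Fix a positive definite $\Sigma_0$, an order $p\in[2,\infty)$ and $\varepsilon>0$. Let $\mathcal N$ be the set of distributions of $Y$ that have a density and lie at $p$-Wasserstein distance less than $\varepsilon$ from $N(\theta,\Sigma_0)$ for some $\theta\in\mathbb R^n$. By (1), the marginal value of moving from $x_0$ towards $\hat x$ is

$$M(\mathbb P)=\mathbb E_{\mathbb P}[\bar Z^\top(x_0-\hat x)].$$

**PROPOSITION 4.** *Let $n\ge1$ and $N\ge2$, and let $\hat x$ be a weighting rule.*

*(a) If $M(\mathbb P)\ge0$ for all $\mathbb P\in\mathcal N$, then $M(\mathbb P)=0$ for every $\mathbb P$ with a density and finite variance.*

*(b) Unless $\hat x=x_0$ almost surely under $N(0,\Sigma_0)$, there is $\mathbb P\in\mathcal N$ under which $x_0+\delta(\hat x-x_0)$ has strictly higher expected cost than SAA for every $\delta>0$. In particular, this holds for $\hat x$ itself.*

The sample mean is known to be admissible in unrestricted nonparametric models (Meeden et al. 1985). That does not imply Proposition 4, because the sample mean can be beaten throughout $\mathcal N$ by a rule that may leave the convex hull. The next example shows this by the classical argument of Stein (1956), and we claim no novelty for it.

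**Example 3 (moving the sample points):** Take $n\ge3$, $\Sigma_0=I$, $p=3$ and $\varepsilon$ small. Throughout $\mathcal N$, the moment $\mathbb E|\bar Z|^3$ is bounded, and $\Gamma=\Sigma/N$ satisfies $\operatorname{tr}\Gamma-2\|\Gamma\|\ge\gamma$ for some $\gamma>0$.

Put $f(y)=y/(a+|y|^2)$ and $b=a+|\mu|^2$. Then

$$|f(\mu+z)-f(\mu)-\nabla f(\mu)z|\le C|z|^2/(b\sqrt a).$$

For $|z|\le\sqrt b/2$ this is Taylor's theorem. Otherwise it follows from $|f|\le1/(2\sqrt a)$ and $\|\nabla f(\mu)\|\le1/b$. Also $|f(\mu+z)|^2\le(2+2|z|^2/a)/b$.

For large $a$ we therefore have $\mathbb E[\bar Z^\top f(\bar Y)]\ge\gamma/(2b)$ and $\mathbb E|f(\bar Y)|^2\le3/b$. By (1), $\bar Y-\frac\gamma6f(\bar Y)$ beats SAA throughout $\mathcal N$. It is the solution of DRO with a Wasserstein ball on $\mathbb R^n$ of radius $\frac\gamma6|f(\bar Y)|$. □

## 6. Conclusions and discussion

The marginal value of robustification has two sources. One is the shape of the noise, measured by $\kappa$, which can have either sign. The other is the convexity of the worst-case sensitivity. For reweightings with $n\ge2$ this second source is always strictly beneficial, but it fades as the true solution moves away from the origin. Their balance produces the threshold of Proposition 1. By Proposition 4, no use of the data can make a nontrivial reweighting safe throughout $\mathcal N$.

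Several questions remain open. We have not decided what happens exactly at a finite threshold, or how large $\delta$ can be taken. The monotonicity argument uses the quadratic cost and the absence of constraints. The proof of Proposition 4 uses members of $\mathcal N$ that are concentrated near a fine lattice, as rounded data would be, and we make no corresponding claim for classes with uniformly bounded densities.

## Appendix 1: Proofs of propositions

We use two standard facts about a finite convex function (Rockafellar 1970, Sections 24 and 25). It is differentiable almost everywhere. If it is differentiable at $x$, then subgradients at points tending to $x$ converge to its gradient at $x$.

For a reweighting and $u\neq0$, the vector $(Z_i^\top u)_i$ has a density. So $R$ is almost surely differentiable at $u$, and

$$\kappa(u)=\mathbb E[\bar Z^\top\nabla R(u)]=-\mathbb E\Big[\bar Z^\top\sum_iw_iZ_i\Big],\qquad w=\nabla D\big((-Z_i^\top u)_i\big).\tag{4}$$

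Suppose that $w\ne0$ sums to zero, that $z$ is nonconstant, and that one permutation sorts both into nondecreasing order. Then

$$Nw^\top z=\sum_{i<j}(w_i-w_j)(z_i-z_j)>0.\tag{5}$$

Since $W$ is permutation invariant, (5) shows that $D(z)>0$ for nonconstant $z$. Any maximizer in (2) is then nonzero. It is also ordered like $z$, since otherwise exchanging two entries would increase $w^\top z$.

**Proof of Proposition 1**

(a) Put $g_\delta=(x_0-x_\delta)/\delta$. The optimality condition for DRO says that $g_\delta$ is a subgradient of $h_\delta/\delta$ at $x_\delta$. This function is $\Lambda$-Lipschitz, so $|g_\delta|\le\Lambda$ and $x_\delta\to\bar Y$. Letting $\delta\downarrow 0$ in

$$h_\delta(y)/\delta\ge h_\delta(x_\delta)/\delta+g_\delta^\top(y-x_\delta)$$

shows that every cluster point of $g_\delta$ belongs to $\partial R(\bar Y)$.

If $R$ is almost surely differentiable at $\bar Y$, then (1) and dominated convergence give

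$$\mathrm{VRS}(\delta)/\delta=\mathbb E\big[\bar Z^\top g_\delta-\tfrac\delta2|g_\delta|^2\big]\to\mathbb E[\bar Z^\top\nabla R(\bar Y)]=m(\mu).$$

For each sample, $R$ is differentiable at $\mu+\bar Z$ for almost every $\mu$. By Fubini's theorem, the required condition holds for almost every $\mu$.

Now consider the convex function $\psi(t)=R(u+t\bar Z)$. By positive homogeneity,

$$R'(ru+\bar Z;\bar Z)=\psi'_+(1/r)\qquad(r>0).$$

The right derivative $\psi'_+$ is nondecreasing and right-continuous, with $\psi'_+(0)=R'(u;\bar Z)$. By sublinearity it is at most $R(\bar Z)=R'(\bar Z;\bar Z)$, which handles $r=0$. Its absolute value is at most $\Lambda|\bar Z|$. Taking expectations gives both the monotonicity and the limit.

(b) The vectors in $W$ sum to zero, so $R$ depends only on the residuals. The pair consisting of $\bar Z$ and the first $N-1$ residuals has a joint density. For fixed residuals, the values of $\bar Z$ for which $R$ is not differentiable at $\mu+\bar Z$ form a null set. Hence the condition in (a) holds for every $\mu$.

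Continuity of $m$ follows from convergence of subgradients and dominated convergence. Finally, $(Z_i^\top\bar Z)_i$ is almost surely nonconstant, so $m(0)=\mathbb ER(\bar Z)>0$.

(c) Fix $0<t_1<t_2$. If $\psi'_+(t_1)=\psi'_+(t_2)$, then $\psi$ is affine on $[t_1,t_2]$. It therefore suffices to show that, with positive probability,

$$\Delta=R(u+t_1\bar Z)+R(u+t_2\bar Z)-R\big(2u+(t_1+t_2)\bar Z\big)>0.$$

Consider the set where the density of $Z$ is positive. Since $n\ge2$, it has a Lebesgue density point $z$ that is not a multiple of $u$. The vectors $u+t_1z$ and $u+t_2z$ are linearly independent. So, given a nonconstant $a\in\mathbb R^N$, we can choose $b_1,\dots,b_N$ with

$$b_i^\top(u+t_1z)=a_i,\qquad b_i^\top(u+t_2z)=-a_i.$$

For samples $Z_i=z+\eta b_i'$ with $\eta>0$, we have $R(x)=\eta D\big((-b_i'^\top x)_i\big)$. Thus $\Delta/\eta$ extends to a continuous function of $(\eta,b')$, whose value at $(0,b)$ is $D(-a)+D(a)>0$. Hence there is $\rho>0$ such that $\Delta>0$ whenever $0<\eta<\rho$ and every $|b_i'-b_i|<\rho$.

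Because $z$ is a density point, each ball with centre $z+\eta b_i$ and radius $\eta\rho$ has positive probability once $\eta$ is small. Independence gives $\mathbb P(\Delta>0)>0$, so $m(ru)$ is strictly decreasing.

Let $r^*(u)$ be its unique zero, or $\infty$ if it has none. A continuous, strictly decreasing function that starts positive has no zero exactly when its limit is nonnegative. □

**Proof of Lemma 1**

(a) Multiplying $A$ on the right by an orthogonal matrix, we may assume that $A^\top u$ is a positive multiple of $e_1$. Then $w$ in (4) equals $\nabla D(-X_1,\dots,-X_N)$, where $X_i=U_{i1}$. With $B=A^\top A$,

$$\kappa(u)=-\sum_{j,k}B_{jk}\,\mathbb E\Big[\bar U_j\sum_iw_iU_{ik}\Big].$$

If $j\ne k$, one of these indices exceeds 1. Reversing that coordinate in every observation shows that the term is zero.

For $j=k=1$, the function $\sum_iw_iX_i=-D(-X_1,\dots,-X_N)$ is Lipschitz with partial derivatives $w_i$. By (3), the expectation is $\frac1N\mathbb E\sum_iw_i\tau(X_i)$.

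For $j=k\ge2$, reversing coordinate $j$ in a single observation removes the products of different observations. This leaves $\frac1N\mathbb E\sum_iw_iU_{ij}^2$. Write $X'$ for the $j$th coordinate of $U$, and let $h$ be smooth with compactly supported derivative. By rotational invariance,

$$\mathbb E\big[(X'\cos t+X\sin t)\,h(X\cos t-X'\sin t)\big]$$

does not depend on $t$. Differentiating at $0$ gives $\mathbb E[Xh(X)]=\mathbb E[X'^2h'(X)]$. Comparison with (3) yields $\mathbb E[X'^2\mid X]=\tau(X)$. All the diagonal expectations are therefore equal, and $\operatorname{tr}B=\operatorname{tr}\Sigma$.

(b) In (4), the first coordinate is handled by (3) as above. Each other coordinate $j$ is independent of $w$, and contributes $-\frac1N\Sigma_{jj}\,\mathbb E\sum_iw_i=0$. □

**Proof of Proposition 2**

Since $W=-W$, both $D$ and $R$ are even. By (4), $\kappa(-u)=-\kappa(u)$. Proposition 1(c) now gives (b) and the equivalence in (a).

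Replacing every $Z_i$ by $-Z_i$ leaves $R$ unchanged and reverses $\bar Z$. So $\kappa\equiv0$ when $Z$ is symmetric.

For (c), let $(x,q)$ solve the optimistic problem. Then $x=\sum_iq_iY_i$, and $q$ attains the supremum defining $h_\delta(-x)$. Hence $x_0-x\in\partial h_\delta(-x)$. The arguments of Proposition 1(a) and (b) give

$$(x_0-x)/\delta\to\nabla R(-\bar Y)=-\nabla R(\bar Y)$$

almost surely, with the same domination. The marginal value of the optimistic counterpart is therefore $-m(\mu)$. □

**Proof of Lemma 2**

(a) Let $\varphi$ be the standard normal density. For $x\ge0$,

$$\tau(T(x))=T'(x)\,\frac{\int_x^\infty (T(t)/t)\,t\varphi(t)\,dt}{\int_x^\infty t\varphi(t)\,dt}.$$

If $T$ is convex on $[0,\infty)$, then $T'$ and $T(t)/t$ are nondecreasing there. So both factors are positive and nondecreasing, and the first is nonconstant. In the concave case both are nonincreasing.

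(b) Conditioning on $V$ gives $\tau(x)=\mathbb E[V\mid X=x]$. The conditional distribution has weight proportional to $V^{-1/2}e^{-x^2/(2V)}$. So for $x>0$,

$$\tau'(x)=-x\operatorname{Cov}(V,1/V\mid X=x)>0.\qquad\square$$

**Proof of Proposition 3**

In Lemma 1(a), the entry of $w$ attached to the $j$th smallest observation $X_{(j)}$ is

$$\frac{\min\{1,(\alpha N-j+1)_+\}}{\alpha N}-\frac1N .$$

Put $J(k)=\sum_{j\le k}\big(\mathbb E\tau(X_{(j)})-1\big)$ for $k=0,\dots,N$, and interpolate linearly between integers. Since $\mathbb E\tau(X)=1$, Lemma 1(a) gives

$$\kappa=-\frac{\operatorname{tr}\Sigma}{\alpha N^2}\,J(\alpha N).$$

We have $J(0)=J(N)=0$, and symmetry gives $J(N-t)=-J(t)$. For normal $X$ we have $J\equiv0$.

Let $1\le k<N/2$. Write $F$ for the distribution function of $X$, and put $\beta_k(s)=\mathbb P(\mathrm{Bin}(N-1,s)\le k-1)$. An observation equal to $x$ is among the $k$ smallest with probability $\beta_k(F(x))$. By symmetry,

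$$J(k)=\frac N2\operatorname{Cov}\Big(\tau(X),\ \beta_k(F(X))+\beta_k(1-F(X))\Big).$$

For $\frac12<s<1$,

$$\frac{d}{ds}\big[\beta_k(s)+\beta_k(1-s)\big]=(N-1)\binom{N-2}{k-1}\big(s(1-s)\big)^{k-1}\big[s^{N-2k}-(1-s)^{N-2k}\big]>0.$$

So the second argument of the covariance is a strictly increasing function of $|X|$. Hence $J(k)>0$ for heavy tails and $J(k)<0$ for light tails.

Since $N\ge3$, at least one such $k$ exists. Linear interpolation and $J(N/2)=0$ show that $J$ has the same strict sign throughout $(0,N/2)$. It has the opposite sign on $(N/2,N)$. This proves the table.

The remaining claims follow from Proposition 1. When $\kappa<0$, the open sets $\{u:m(ru)<0\}$ increase with $r$ and cover the unit sphere. By compactness, one of them is the whole sphere. □

**Proof of Proposition 4**

(a) Rotate so that $\Sigma_0$ is diagonal. For $\theta\in\mathbb R^n$, consider the distribution on $h\mathbb Z^n$ with masses proportional to the $N(\theta,\Sigma_0)$ density. Its $p$-Wasserstein distance from $N(\theta,\Sigma_0)$ tends to zero with $h$, uniformly in $\theta$. To see this, use periodicity to take $\theta\in[0,h]^n$. Riemann sums then give weak convergence and convergence of $p$th moments.

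Fix $h$ so that this distance is below $\varepsilon/2$. Change units so that $h=1$, rescaling $\varepsilon$, $\Sigma_0$ and the rule accordingly. Write $\Sigma_0=\operatorname{diag}(s_1,\dots,s_n)$.

Put $g(S)=\mathbb E[x_0-\hat x\mid S]$. It is a difference of two points in the convex hull of the sample, so

$$|g_j(S)|\le\max_iY_{ij}-\min_iY_{ij},\qquad j=1,\dots,n.\tag{6}$$

Moreover,

$$M(\mathbb P)=\int\Psi\,d\mathbb P^{\otimes(N+1)},\qquad\Psi(y_0,\dots,y_N)=\Big(\frac1N\sum_{i=1}^Ny_i-y_0\Big)^{\!\top}g(y_1,\dots,y_N).\tag{7}$$

It suffices to show that the sum of $\Psi$ over all orderings of its arguments vanishes almost everywhere.

Let $E=(E_1,\dots,E_N)$ have independent entries uniform on $[-1,1]^n$, and put $g^\eta(S)=\mathbb E\,g(S+\eta E)$. By Lebesgue's differentiation theorem, $g^\eta\to g$ almost everywhere. Fix distinct points $y_0,\dots,y_N$ such that this convergence holds at every ordered $N$-tuple of distinct points among them. Almost every choice qualifies.

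Let $\mathcal Y=\mathbb Z^n\cup\{y_0,\dots,y_N\}$. The function $g^\eta$ satisfies (6) with $2\eta$ added on the right. Since $\mathcal Y^N$ is countable, $g^\eta$ converges on it along some sequence $\eta\downarrow0$. The limit $\tilde g$ satisfies (6) and agrees with $g$ on the tuples just described. Define $\tilde M$ from $\tilde g$ by (7).

Suppose $\mathbb P$ is supported on $\mathcal Y$ and lies at distance less than $\varepsilon$ from some $N(\theta,\Sigma_0)$. For small $\eta$, the distribution $\mathbb P_\eta$ of $Y+\eta E_1$ belongs to $\mathcal N$. Along our sequence, dominated convergence gives

$$0\le M(\mathbb P_\eta)=\mathbb E_{\mathbb P}[\bar Z^\top g^\eta(S)]+O(\eta)\to\tilde M(\mathbb P).$$

We now verify hypothesis (8) of Appendix 2, using the notation introduced there. For $\chi:\mathcal Y\to[0,1]$, the distribution $P_\theta^{\chi_0+t\chi}$ is the normalization of $G_\theta+\nu$, where $\nu=t\chi\gamma_\theta/\sum_y\chi_0(y)\gamma_\theta(y)$. Couple it with $G_\theta$ by leaving the first component in place and coupling the second independently. The $p$th power of the distance is then at most

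$$\iint|y-y'|^p\,d\nu(y)\,dG_\theta(y')\le Ct,$$

uniformly in $\theta$ and $\chi$. So (8) holds for $\tilde M$ when $\bar t$ is small. Lemma 5, applied to $\tilde g$, gives the required identity at $(y_0,\dots,y_N)$.

(b) By (a), either $M(\mathbb P)<0$ for some $\mathbb P\in\mathcal N$, or $M(N(0,\Sigma_0))=0$. In either case there is $\mathbb P\in\mathcal N$ with $M(\mathbb P)\le0$ and $\mathbb E_{\mathbb P}|\hat x-x_0|^2>0$. By (1), the gain over SAA is

$$\delta M(\mathbb P)-\tfrac12\delta^2\,\mathbb E_{\mathbb P}|\hat x-x_0|^2<0.\qquad\square$$

## Appendix 2: An identity for lattice distributions

Fix $s_1,\dots,s_n>0$ and distinct points $y_0,\dots,y_N$, and put $\mathcal Y=\mathbb Z^n\cup\{y_0,\dots,y_N\}$. Let $g:\mathcal Y^N\to\mathbb R^n$ satisfy (6), and define $\Psi$ and $M$ by (7). Put

$$\gamma_\theta(y)=\exp\Big(-\sum_j\frac{(y^{(j)}-\theta_j)^2}{2s_j}\Big),$$

where $y^{(j)}$ is the $j$th coordinate of $y$. For a bounded nonzero $\chi:\mathcal Y\to[0,\infty)$, let $P^\chi_\theta$ be the distribution proportional to $\chi\gamma_\theta$. Let $\chi_0$ be the indicator of $\mathbb Z^n$, and write $G_\theta=P_\theta^{\chi_0}$.

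We assume that, for some $\bar t\in(0,1]$,

$$M(P_\theta^{\chi_0+t\chi})\ge0\quad\text{for all }\theta\in\mathbb R^n,\ t\in[0,\bar t],\ \chi:\mathcal Y\to[0,1].\tag{8}$$

The argument writes $M$ as a divergence, an idea that goes back to Hodges and Lehmann (1951). By (6), the corresponding flux nearly vanishes for a family truncated to a cube. Hypothesis (8) does not cover truncated distributions, but we can reach them by extrapolation, because $M$ is a polynomial in the distribution. We finish with a hole-filling iteration of the kind used by Widman (1971).

Let $B(z,r)=z+[-r,r]^n$. Below, $L\ge1$ is an integer. The positive constants $c,C$ may change from line to line, and depend only on $n$, $N$, the $s_j$, $\mathcal Y$ and $\bar t$. We use two facts.

*Divergence.* Let $b^\chi(\theta)$ be the expectation of $g(S)$ under $P_\theta^\chi$. Termwise differentiation, justified by Gaussian decay, gives

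$$\sum_js_j\frac{\partial b_j^\chi}{\partial\theta_j}(\theta)=N\,M(P^\chi_\theta).\tag{9}$$

*Locality.* Suppose $\chi,\chi'\le2$ agree on $B(\theta,L-\frac12)$ and are at least 1 at some lattice point of $B(\theta,\frac12)$. Then

$$|M(P_\theta^\chi)|\le C,\qquad|M(P_\theta^\chi)-M(P_\theta^{\chi'})|+|b^\chi(\theta)-b^{\chi'}(\theta)|\le Ce^{-cL}.\tag{10}$$

Indeed, both normalizing sums are at least $c$. So both distributions have bounded second moments about $\theta$, and

$$\sum_y(1+|y-\theta|^2)\,|P_\theta^\chi(y)-P_\theta^{\chi'}(y)|\le Ce^{-cL}.$$

By (6), $|g|$ and $|\Psi|$ are bounded by $C$ times the product of $1+|y-\theta|^2$ over their arguments $y$. Changing one factor of the product measure at a time proves (10).

**LEMMA 3.** *Let $z\in\mathbb Z^n$, and let $0\le\chi\le\chi_0$ with $\chi(z)=1$. Then*

$$\int_{B(z,1/2)}|M(P^\chi_\theta)|\,d\theta\le C\int_{B(z,2L)}M(G_\theta)\,d\theta+Ce^{-cL}.$$

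*Proof.* By (10) we may assume that $\chi$ vanishes outside $B(z,L)$. Let $t\in[0,\bar t]$. On the boundary of $B(z,2L)$, (10) gives $|b^{\chi_0+t\chi}-b^{\chi_0}|\le Ce^{-cL}$. Using (8), and then (9) with the divergence theorem, we obtain

$$\int_{B(z,1/2)}M(P_\theta^{\chi_0+t\chi})\,d\theta\le\int_{B(z,2L)}M(P_\theta^{\chi_0+t\chi})\,d\theta\le\int_{B(z,2L)}M(G_\theta)\,d\theta+Ce^{-cL}.\tag{11}$$

Here the area of the boundary has been absorbed by reducing $c$.

For $\theta\in B(z,\frac12)$, the number $a=\sum_y\chi(y)G_\theta(y)$ lies in $[c,1]$. The function

$$\pi_\theta(t)=(1+ta)^{N+1}M(P_\theta^{\chi_0+t\chi})=\int\Psi\,d\big(G_\theta+taP_\theta^\chi\big)^{\otimes(N+1)}$$

is a polynomial of degree at most $N+1$. It is nonnegative on $[0,\bar t]$, and its coefficient of $t^{N+1}$ is $a^{N+1}M(P^\chi_\theta)$. All norms on polynomials of this degree are equivalent, so

$$|M(P_\theta^\chi)|\le C\int_0^{\bar t}\pi_\theta(t)\,dt\le C\int_0^{\bar t}M(P_\theta^{\chi_0+t\chi})\,dt .$$

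Integrate over $\theta$ and apply (11). □

**LEMMA 4.** *$M(G_\theta)=0$ for every $\theta$.*

*Proof.* Put $I(r)=\int_{B(0,r)}M(G_\theta)\,d\theta$. By (8) and (10), $I$ is nondecreasing and $0\le I(r)\le Cr^n$.

Let $K>3L$ be an integer, and let $\chi_K$ be the indicator of $\mathbb Z^n\cap B(0,K)$. The coordinates are independent under $P_\theta^{\chi_K}$. If $\theta_j=K+L+\frac12$, the $j$th coordinate equals $K-d$ with probability at most $e^{-Ld/s_j}$. By (6),

$$|b_j^{\chi_K}(\theta)|\le\mathbb E\sum_i(K-Y_{ij})\le Ce^{-cL}.$$

The opposite face is handled in the same way. Hence (9) gives

$$\Big|\int_{B(0,K+L+1/2)}M(P_\theta^{\chi_K})\,d\theta\Big|\le CK^ne^{-cL}.\tag{12}$$

Divide this domain into the cubes $B(k,\frac12)$ with $k\in\mathbb Z^n$ and $|k|_\infty\le K+L$. By (10), the cubes with $|k|_\infty\le K-L$ contribute at least $I(K-L)-CK^ne^{-cL}$.

For each remaining $k$, let $z$ be its Euclidean projection onto $B(0,K)$, and put

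$$\chi(y)=\chi_K(y)\exp\Big(\sum_j(k_j-z_j)(y^{(j)}-z_j)/s_j\Big).$$

Then $0\le\chi\le\chi_0$, $\chi(z)=1$ and $P_\theta^{\chi_K}=P^\chi_{\theta-k+z}$. So Lemma 3 bounds the contribution of $B(k,\frac12)$ in terms of an integral over $B(z,2L)$.

These larger cubes lie in the shell $K-3L\le|\theta|_\infty\le K+2L$. A point $\theta$ is covered for at most $(6L+1)^n$ values of $k$, since such a $k$ has $|k-\theta|_\infty\le3L$. Substituting in (12) gives

$$I(K-3L)\le CL^n\big[I(K+2L)-I(K-3L)\big]+CK^ne^{-cL}.\tag{13}$$

Suppose $I(r_0)>0$ for some $r_0$. Take $L\ge r_0$, and apply (13) with $K=5Lj+3L$ for $j=1,\dots,L^{n+1}$. When $L$ is large, the last term is at most $I(r_0)/2$ for all these $j$. Thus

$$I(5L(j+1))\ge(1+cL^{-n})\,I(5Lj).$$

Multiplying these inequalities gives $I\big(5L(L^{n+1}+1)\big)\ge e^{cL}I(r_0)$. For large $L$ this contradicts $I(r)\le Cr^n$.

So $I\equiv0$. Since $M(G_\theta)$ is continuous and nonnegative, it vanishes everywhere. □

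**LEMMA 5.** *$\sum_\sigma\Psi(y_{\sigma(0)},\dots,y_{\sigma(N)})=0$, where the sum is over all permutations of $\{0,\dots,N\}$.*

*Proof.* Let $\chi=\chi_0+\sum_{i=0}^Nt_i\mathbf 1_{\{y_i\}}$ with $t_i\in[0,\bar t]$. For large $r$, (10) gives $|b^\chi-b^{\chi_0}|\le Ce^{-cr}$ on the boundary of $B(0,r)$. By (9) and Lemma 4,

$$\int_{B(0,r)}M(P_\theta^\chi)\,d\theta\to0\qquad(r\to\infty).$$

The integrand is continuous, and it is nonnegative by (8). It therefore vanishes everywhere.

Take $\theta=0$ and clear the normalizing constant. We obtain

$$\int\Psi\,d(\chi\gamma_0)^{\otimes(N+1)}=0\qquad\text{for all }(t_0,\dots,t_N)\in[0,\bar t]^{N+1}.$$

The left side is a polynomial in $t_0,\dots,t_N$, so all its coefficients vanish. The coefficient of $t_0t_1\cdots t_N$ is $\prod_i\gamma_0(y_i)$ times the sum in the statement. □
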